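\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Hbar}{\overline{\mathcal{H}}}
\newcommand{\one}{\mathbf{1}}

\title{A direct proof of identifiability under sparse joint shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under sparse joint shift (SJS), the joint distribution of the labels and some
of the features may change between source and target, while the conditional
distribution of the other features is preserved. Tasche proved that, subject to
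a rank condition, the target feature distribution then determines the joint
target distribution, even if it is not known which features have shifted. We
give a short proof of this theorem in full generality. It writes joint target
probabilities as expected values of explicit functions of the features, and it
involves no densities, no posterior probabilities and no Bayes formula. As
by-products we obtain an inversion formula, a stability bound and a short
derivation of the relationship between SJS and covariate shift.
\end{abstract}

\maketitle

\section{Introduction}

\emph{Sparse joint shift (SJS)} is a model of dataset shift due to Chen et
al.~\cite{Chen}. Its appeal is that labels and features may shift together and
yet the target distribution can be recovered without target labels.
Tasche~\cite{TascheSJS} formulated SJS for arbitrary information sets and
proved the corresponding identifiability theorem (Theorem~4.7 of
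\cite{TascheSJS}). That theorem is the subject of this paper.

The proof in \cite{TascheSJS} has four stages. SJS is characterised in terms of
densities. From this, SJS is shown to pass to larger information sets. A linear
system is then solved for the target class probabilities given the shifted
features. Finally, a correction formula turns these into class probabilities
given all the features.

We replace these stages by one observation. Applying the inverse of the
conditional confusion matrix to the observed statistics gives functions of the
features which, in expectation, can stand in for the class indicators. These
functions are built from the source distribution alone, so they serve all
candidate targets at once.

The paper contributes the following:
\begin{itemize}
\item We prove the identifiability theorem directly from the definition of SJS,
with no added integrability or regularity assumption
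(Theorem~\ref{th:ident} below).
\item We read off from the proof a formula for the joint target distribution
that is linear in the target feature distribution, and a bound in total
variation (Corollary~\ref{co:inversion} below).
\item We deduce Tasche's theorem on SJS and covariate shift, with its positivity
condition imposed on one class instead of all classes
(Theorem~\ref{th:cov} below).
\end{itemize}

Section~\ref{se:related} reviews earlier work, and Section~\ref{se:setting}
fixes the setting. The entire proof of identifiability is in
Section~\ref{se:ident}. The rest of Section~\ref{se:analyses} deals with its
consequences. Appendix~\ref{se:facts} lists the textbook facts we use.
Appendix~\ref{se:proofs} proves a known auxiliary result which is needed only
for the discussion of covariate shift.

\section{Related work}
\label{se:related}

The work closest to this paper concerns identifiability under SJS and similar
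invariance assumptions:
\begin{itemize}
\item Chen et al.~\cite{Chen} (Theorem~1) established identifiability for shifts
of subsets of coordinates, assuming linear independence of certain source
densities. Remark~\ref{rm:Chen} below recovers their result.
\item Theorem~\ref{th:ident}, including its rank condition, is due to
Tasche~\cite{TascheSJS}. It is restated in Tasche~\cite{TascheInv} with a
reference to the original proof. We know of no other proof in this generality.
\item Teisseyre and Mielniczuk~\cite{Teisseyre} (Theorem~1) gave a short
density-based derivation of the correction formula used in the last stage of
that proof. Goddard and Xiang~\cite{Goddard} obtained target class
probabilities from a linear system like the one in its third stage. Asiaee and
Aryan~\cite{Asiaee} expressed the target error of a binary classifier through
group-wise source error rates and target prevalences.
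\end{itemize}

The device on which our proof rests is borrowed from other settings. Inverting a
confusion matrix is the classical way to estimate class priors under prior
probability shift (Saerens et al.~\cite{Saerens}, Lipton et al.~\cite{Lipton}).
Placing the inverse inside an expectation, so as to obtain an unbiased
substitute for an unobservable quantity, is known as backward correction in
learning with noisy labels (Natarajan et al.~\cite{Natarajan}, Patrini et
al.~\cite{Patrini}). The bridge functions of proximal causal inference have a
similar role (Miao et al.~\cite{Miao}, Tsai et al.~\cite{Tsai}). What we add is
that this device and the tower property suffice for the whole identifiability
theorem, including the comparison of targets with different shifted features.

\section{Setting}
\label{se:setting}

We keep the notation of Tasche~\cite{TascheSJS}.

\begin{assumption}\label{as:setting}
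The classes $A_1,\ldots,A_\ell$, $\ell\ge 2$, form a measurable partition of a
measurable space $(\Omega,\mathcal{M})$. The features are represented by a
$\sigma$-algebra $\cH\subset\mathcal{M}$, and
$\Hbar=\sigma(\cH\cup\{A_1,\ldots,A_\ell\})$. The \emph{source distribution} $P$
is a probability measure on $\Hbar$ with $P[A_j]>0$ for all $j$.
\end{assumption}

A \emph{target distribution} is a probability measure $Q\ll P$ on $\Hbar$ with
$Q[A_j]>0$ for all $j$. The further requirement $A_j\notin\cH$ made in
\cite{TascheSJS} is not needed here. The events in $\Hbar$ are exactly the
disjoint unions
\begin{equation}\label{eq:union}
\bigcup_{j=1}^\ell (A_j\cap H_j), \qquad H_1,\ldots,H_\ell\in\cH.
\end{equation}
We write $P_j=P[\,\cdot\,|\,A_j]$ and $Q_j=Q[\,\cdot\,|\,A_j]$. Then
$Q_j\ll P_j$, because $P[A_j\cap M]=0$ implies $Q[A_j\cap M]=0$.

\begin{definition}[Sparse joint shift; Definition~3.4 of \cite{TascheSJS}]
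\label{de:SJS}
Let $\cF\subset\cH$ be a $\sigma$-algebra. A target distribution $Q$ is an
\emph{$\cF$-SJS} of $P$ if, for every $H\in\cH$ and every $j$, the conditional
probabilities $P_j[H\,|\,\cF]$ and $Q_j[H\,|\,\cF]$ have a common version.
\end{definition}

\section{Analyses of sparse joint shift}
\label{se:analyses}

\subsection{Identifiability}
\label{se:ident}

In the theorem, any versions of the conditional expectations $R_{ij}$ may be
fixed. As rank is defined for real matrices only, the event
$\{\operatorname{rank}(R)=\ell\}$ includes finiteness of the entries. The $X_i$
need not be integrable.

\begin{theorem}[Identifiability; Theorem~4.7 of \cite{TascheSJS}]
\label{th:ident}
Under Assumption~\ref{as:setting}, let $\cF,\cF'\subset\cH$ be
$\sigma$-algebras and put $\cG=\sigma(\cF\cup\cF')$. Let
$X=(X_1,\ldots,X_\ell)^\top$ be a vector of non-negative $\cH$-measurable random
variables such that
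\begin{equation}\label{eq:rank}
P[\operatorname{rank}(R)=\ell]=1, \qquad\text{where}\quad
R_{ij}=E_{P_j}[X_i\,|\,\cG].
\end{equation}
Suppose that the target distributions $Q$ and $Q'$ are an $\cF$-SJS and an
$\cF'$-SJS of $P$ respectively. If $Q=Q'$ on $\cH$, then $Q=Q'$ on $\Hbar$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:ident}}]
By Definition~\ref{de:SJS}, the identity
\begin{equation}\label{eq:transfer}
E_{Q_j}[U] \ =\ E_{Q_j}\bigl[E_{P_j}[U\,|\,\cF]\bigr]
\end{equation}
holds for $U=\one_H$, $H\in\cH$. The version of the inner expectation is
irrelevant since $Q_j\ll P_j$. By linearity and monotone convergence,
\eqref{eq:transfer} holds for all $\cH$-measurable $U\ge0$. Taking positive and
negative parts, it holds with finite values for all $\cH$-measurable $U$ such
that $E_{P_j}[\,|U|\,|\,\cF]$ is bounded.

Let $G_n\in\cG$ be the event that $R$ is invertible and all entries of $R$ and
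$R^{-1}$ lie in $[-n,n]$. Fix $n$, a class $k$, an event $H\in\cH$ and a
$[0,1]$-valued version of $P_k[H\,|\,\cG]$. Define the $\cH$-measurable random
variable
\begin{equation}\label{eq:T}
T \ =\ \one_{G_n}\,P_k[H\,|\,\cG]\,(R^{-1}X)_k,
\end{equation}
with $T=0$ outside $G_n$. Then $|T|\le n\,\one_{G_n}\sum_i X_i$, and the
coefficients of the $X_i$ in $T$ are $\cG$-measurable. Hence, for every $j$, we
have $E_{P_j}[\,|T|\,|\,\cG]\le \ell\,n^2$ and
\begin{equation*}
E_{P_j}[T\,|\,\cG] \ =\ \one_{G_n}\,P_k[H\,|\,\cG]\,(R^{-1}R)_{kj}
\ =\ \delta_{kj}\,P_j[H\cap G_n\,|\,\cG].
\end{equation*}
As $\cF\subset\cG$, the tower property gives
$E_{P_j}[\,|T|\,|\,\cF]\le \ell\,n^2$ and
$E_{P_j}[T\,|\,\cF]=\delta_{kj}\,P_j[H\cap G_n\,|\,\cF]$. Applying
\eqref{eq:transfer} to $T$ and to $\one_{H\cap G_n}$ therefore yields
$E_{Q_j}[T]=\delta_{kj}\,Q_j[H\cap G_n]$. Multiply by $Q[A_j]$ and sum over $j$:
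\begin{equation}\label{eq:key}
E_Q[T] \ =\ Q[A_k\cap H\cap G_n].
\end{equation}

Since also $\cF'\subset\cG$, Eq.~\eqref{eq:key} holds for $Q'$ with the same
$T$. The two left-hand sides are equal because $Q=Q'$ on $\cH$. By
\eqref{eq:rank}, the $G_n$ increase to an event of probability $1$ under $P$,
hence under $Q$ and $Q'$. Letting $n\to\infty$ gives
$Q[A_k\cap H]=Q'[A_k\cap H]$, and the claim follows from \eqref{eq:union}.
\end{proof}

\begin{remark}[Comparison with the original proof]
The routine extension \eqref{eq:transfer} from indicators to random variables is
needed in both proofs (cf.\ Proposition~3.8 of \cite{TascheSJS}). The other
supporting results of \cite{TascheSJS} drop out:
\begin{itemize}
\item We never show that $Q$ is a $\cG$-SJS of $P$, because all conditioning on
$\cG$ takes place under the source distribution. This removes Lemma~4.2,
Theorem~4.1 and Corollary~4.3, and with them the Radon--Nikodym theorem.
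\item We set up no equations for posterior probabilities. This removes
Lemma~4.6 and the generalised Bayes formula.
\item The factor $P_k[H\,|\,\cG]$ in \eqref{eq:T} deals with all events in $\cH$
from the outset. This removes the correction formula of Proposition~4.5 and
the analysis of its vanishing denominators.
\end{itemize}
The four results of Tasche~\cite{TascheFJS} on which those statements draw
(Lemma~1, Theorem~1, Corollaries~1 and~2) are not needed either.\hfill\qed
\end{remark}

\subsection{Recovering the target distribution}

Eq.~\eqref{eq:key} also shows how to compute the target distribution.

\begin{corollary}\label{co:inversion}
Make the assumptions of Theorem~\ref{th:ident}, except that $Q$ and $Q'$ need
not agree on $\cH$. Put $W=R^{-1}X$ where $R$ is invertible, and $W=0$
elsewhere.
\begin{itemize}
\item[(i)] With $G_n$ and $P_k[H\,|\,\cG]$ as in \eqref{eq:T}, for all $k$ and
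$H\in\cH$,
\begin{equation*}
Q[A_k\cap H] \ =\ \lim_{n\to\infty}
E_Q\bigl[\one_{G_n}\,P_k[H\,|\,\cG]\,W_k\bigr].
\end{equation*}
If $W_k$ is $Q$-integrable, the limit equals
$E_Q\bigl[P_k[H\,|\,\cG]\,W_k\bigr]$.
\item[(ii)] If $\sum_k|W_k|\le c$ holds $P$-almost surely for a constant $c$,
then
\begin{equation*}
\sup_{M\in\Hbar}\bigl|Q[M]-Q'[M]\bigr| \ \le\
c\,\sup_{H\in\cH}\bigl|Q[H]-Q'[H]\bigr|.
\end{equation*}
\end{itemize}
\end{corollary}

\begin{proof}[\textbf{Proof of Corollary~\ref{co:inversion}}]
Statement (i) follows from \eqref{eq:key} and dominated convergence. For (ii),
write $M$ as in \eqref{eq:union} and put
$S=\sum_k\bigl(P_k[H_k\,|\,\cG]-\tfrac12\bigr)W_k$. By (i), applied to $H_k$ and
to $\Omega$, we have $E_Q[S]=Q[M]-\frac12$, and likewise for $Q'$. The variable
$S$ is $\cH$-measurable with $|S|\le c/2$ almost surely. Hence
\begin{equation*}
Q[M]-Q'[M] \ =\ \int_{-c/2}^{c/2}\bigl(Q[S>t]-Q'[S>t]\bigr)\,dt,
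\end{equation*}
which implies the bound.
\end{proof}

For $\cG=\{\emptyset,\Omega\}$ and $H=\Omega$, statement (i) reads
$Q[A_k]=(R^{-1}E_Q[X])_k$. This is the confusion matrix method of
\cite{Saerens} if the $X_i$ indicate the predictions of a classifier.

\begin{remark}\label{rm:Chen}
Theorem~\ref{th:ident} contains Theorem~1 of Chen et al.~\cite{Chen}. Split the
feature vector as $(s,t)$, where $s$ collects the coordinates shifted by either
of the two targets. Let $p_j(s,t)$ be the joint source density of the features
and class $j$ with respect to a product measure, and let $p=\sum_j p_j$. Chen et
al.\ assume that for each $s$ the densities $p_1(s,\cdot),\ldots,p_\ell(s,\cdot)$
are linearly independent, which we read modulo null sets. For $X_i=p_i/p$, with
$0/0=0$, we obtain
\begin{equation*}
R_{ij}(s) \ =\ \int \frac{p_i(s,t)\,p_j(s,t)}{p(s,t)}\,dt
\ \Big/ \int p_j(s,t)\,dt.
\end{equation*}
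Up to positive column factors, this is the Gram matrix of the linearly
independent functions $p_j(s,\cdot)/\sqrt{p(s,\cdot)}$. Thus \eqref{eq:rank}
holds. For prior probability shift, this link between linear independence and
invertibility can be found in Garg et al.~\cite{Garg}.\hfill\qed
\end{remark}

\subsection{SJS and covariate shift}
\label{se:cov}

Under Assumption~\ref{as:setting}, fix a target distribution $Q$ and a
$\sigma$-algebra $\cF\subset\cH$. Tasche~\cite{TascheSJS} compared SJS with
conditional distribution invariance and covariate shift:
\begin{itemize}
\item[(SJS)] $Q$ is an $\cF$-SJS of $P$.
\item[(CDI)] $P[H\,|\,\cF]$ and $Q[H\,|\,\cF]$ have a common version for every
$H\in\cH$.
\item[(CSH)] $P[A_j\,|\,\cH]$ and $Q[A_j\,|\,\cH]$ have a common version for
every $j$.
\end{itemize}
For this comparison, densities are convenient. Let $\varphi$ be a $P$-density of
$Q$ on $\Hbar$, so that $h=E_P[\varphi\,|\,\cH]$ is a $P$-density of $Q$ on
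$\cH$. The next result is known. It consists of instances of the factorisation
criterion of Halmos and Savage~\cite{Halmos}, and its first item is Theorem~4.1
of \cite{TascheSJS}.

\begin{proposition}\label{pr:dens}
With equalities understood $P$-almost surely:
\begin{itemize}
\item[(a)] \emph{(SJS)} holds if and only if $\varphi=\sum_j u_j\,\one_{A_j}$
for some $\cF$-measurable $u_j\ge0$.
\item[(b)] \emph{(CDI)} holds if and only if $h$ equals an $\cF$-measurable
function.
\item[(c)] \emph{(CSH)} holds if and only if $\varphi=h$.
\end{itemize}
\end{proposition}

A proof is included in Appendix~\ref{se:proofs}. The following theorem is
Theorem~4.16 of \cite{TascheSJS}, except that there the condition in (iii) is
required for all $k$.

\begin{theorem}\label{th:cov}
The three properties are related as follows:
\begin{itemize}
\item[(i)] If \eqref{eq:rank} holds with $\cG=\cF$ for some $X$ as in
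Theorem~\ref{th:ident}, then \emph{(SJS)} and \emph{(CDI)} imply \emph{(CSH)}.
\item[(ii)] \emph{(CDI)} and \emph{(CSH)} imply \emph{(SJS)}.
\item[(iii)] If there is a $k$ with $P[A_k\,|\,\cH]>0$ $P$-almost surely, then
\emph{(SJS)} and \emph{(CSH)} imply \emph{(CDI)}.
\end{itemize}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:cov}}]
We use Proposition~\ref{pr:dens} throughout.

(i) Let $Q'$ have $P$-density $h$ on $\Hbar$. Since $Q[h=0]=0$, we have
$Q\ll Q'$, so $Q'[A_j]>0$ for all $j$. By (CDI) we may take $h$ to be
$\cF$-measurable, so $Q'$ is an $\cF$-SJS of $P$. As $Q'=Q$ on $\cH$,
Theorem~\ref{th:ident} gives $Q'=Q$ on $\Hbar$, that is, $\varphi=h$.

(ii) Here $\varphi=h$ equals an $\cF$-measurable function, which serves as
$u_j$ for every $j$.

(iii) On $A_k$ we have $h=\varphi=u_k$ almost surely. The event
$N=\{h\ne u_k\}\in\cH$ therefore satisfies
$0=P[A_k\cap N]=E_P\bigl[\one_N\,P[A_k\,|\,\cH]\bigr]$. Hence $P[N]=0$, and $h$
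equals the $\cF$-measurable function $u_k$.
\end{proof}

\section{Conclusions}

Identifiability under SJS follows from computing the target expectation of the
single statistic \eqref{eq:T}. The computation needs only the definition of SJS,
the identity $R^{-1}R=I$ and the basic rules for conditional expectations. It
also exhibits the joint target distribution as an explicit linear function of
the target feature distribution. The results concern population distributions.
We have not studied the error caused by estimating $R$ from a source sample.

\appendix

\section{Facts from probability theory}
\label{se:facts}

Let $\mu$ be a probability measure and $\cF\subset\cG$ be sub-$\sigma$-algebras
of its domain. Conditional expectations of non-negative random variables always
exist, with values in $[0,\infty]$. They are additive and monotone, and for
non-negative $U$, $U_n$, $V$ the following holds $\mu$-almost surely, with
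$0\cdot\infty=0$:
\begin{itemize}
\item \textbf{Monotone convergence.} If $U_n\uparrow U$, then
$E_\mu[U_n\,|\,\cG]\uparrow E_\mu[U\,|\,\cG]$.
\item \textbf{Measurable factors.} If $V$ is $\cG$-measurable, then
$E_\mu[V\,U\,|\,\cG]=V\,E_\mu[U\,|\,\cG]$.
\item \textbf{Tower property.}
$E_\mu\bigl[E_\mu[U\,|\,\cG]\,\big|\,\cF\bigr]=E_\mu[U\,|\,\cF]$.
\end{itemize}
Additivity and the last two rules also hold for integrable $U$ and bounded $V$
of either sign. See Chapter~8 of Klenke~\cite{Klenke}.

Section~\ref{se:cov} and Appendix~\ref{se:proofs} also use the Radon--Nikodym
theorem (Corollary~7.34 of \cite{Klenke}): if $\nu\ll\mu$ are probability
measures on a $\sigma$-algebra $\mathcal{B}$, there is a
$\mathcal{B}$-measurable $g\ge0$ with $\nu[B]=E_\mu[g\,\one_B]$ for all
$B\in\mathcal{B}$.

\section{Proofs}
\label{se:proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:dens}}]
We follow the standard argument, as in Lemma~4.2 of \cite{TascheSJS}. Let
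$\nu\ll\mu$ be probability measures on a $\sigma$-algebra $\mathcal{C}$, and let
$\mathcal{B}\subset\mathcal{C}$ be a $\sigma$-algebra. We claim that
$\mu[C\,|\,\mathcal{B}]$ and $\nu[C\,|\,\mathcal{B}]$ have a common version for
every $C\in\mathcal{C}$ if and only if $\nu$ has a $\mathcal{B}$-measurable
$\mu$-density on $\mathcal{C}$.

If $Z$ is a common version and $g$ is a $\mu$-density of $\nu$ on $\mathcal{B}$,
then
\begin{equation*}
\nu[C]=E_\nu[Z]=E_\mu[g\,Z]=E_\mu[g\,\one_C].
\end{equation*}
Conversely, if $g$ is a $\mathcal{B}$-measurable density on $\mathcal{C}$ and
$Z=\mu[C\,|\,\mathcal{B}]$, then for all $B\in\mathcal{B}$
\begin{equation*}
\nu[B\cap C]=E_\mu[g\,\one_B\,\one_C]=E_\mu[g\,\one_B\,Z]=E_\nu[\one_B\,Z].
\end{equation*}
This proves the claim.

For (a), apply the claim to $Q_j\ll P_j$ and $\cF\subset\cH$. An
$\cF$-measurable $f_j$ is a $P_j$-density of $Q_j$ on $\cH$ exactly if
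$u_j=f_j\,Q[A_j]/P[A_j]$ satisfies $Q[A_j\cap H]=E_P[u_j\,\one_{A_j\cap H}]$ for
all $H\in\cH$. By \eqref{eq:union}, this holds for all $j$ exactly if
$\varphi=\sum_j u_j\,\one_{A_j}$.

For (b), apply the claim to $Q\ll P$ and $\cF\subset\cH$.

For (c), note that by \eqref{eq:union}, (CSH) is equivalent to the existence of
a common version of $P[M\,|\,\cH]$ and $Q[M\,|\,\cH]$ for every $M\in\Hbar$. By
the claim for $\cH\subset\Hbar$, this means that $\varphi$ equals an
$\cH$-measurable function, that is, $\varphi=E_P[\varphi\,|\,\cH]=h$.
\end{proof}

\end{document}
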